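# Vapnik–Chervonenkis inequalities for incomplete data: the exact cost of an unknown missingness mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an empirical measure for data missing at random and prove exponential bounds on its uniform deviations over a Vapnik–Chervonenkis class. The selection probability is modelled by an arbitrary class of functions and need not be bounded away from zero. Nothing is assumed about the distribution of the data. With $M$ candidate selection probabilities, the cost of not knowing the right one is the largest fraction of the population that is expected to contribute only $\log M$ complete cases. A matching lower bound holds for every distribution of the selection probability, specified up to a factor of two. We also show that no estimator constructed without reference to the class of sets can achieve these bounds. An application to classification is given.

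**AMS subject classifications:** Primary 62G05, 60E15; secondary 62C20, 62H30.

**Keywords and phrases:** Missing at random, exponential bounds, Vapnik–Chervonenkis, weak overlap, minimax rates.

## 1. Introduction

Let $X=(Y,Z)$ be a random vector in which $Y\in\mathbb R^d$ is always recorded, while $Z$ is recorded only when an indicator $\delta$ equals one. We assume that $Z$ is missing at random (MAR):
$$P\{\delta=1\mid Y,Z\}=P\{\delta=1\mid Y\}=:p(Y).$$
Given a known map $t$ and $n$ independent copies of $(Y,\delta,\delta Z)$, we wish to estimate $\mu(A)=P\{t(X)\in A\}$ uniformly over a class $\mathcal A$ of sets. Distribution functions and misclassification probabilities are the standard examples.

Write $\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|$. Let $S(\mathcal A,n)$ be the shatter coefficient of $\mathcal A$ on the range of $t$, and let $V<\infty$ be the larger of one and its VC dimension. With complete data, the inequality of Vapnik and Chervonenkis (1971) bounds the probability of an error above $\epsilon$ by a multiple of $S(\mathcal A,n)e^{-cn\epsilon^2}$.

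Chenouri, Mojirsheibani and Montazeri (2009), henceforth CMM, extended this inequality by weighting the complete cases with the reciprocal of an estimate of $p$. Their Theorem 4 uses a kernel estimate and requires smoothness of $p$ and of the density of $Y$. Their Theorem 5 assumes that $p$ lies in a class $\mathcal P$ of $[p_{\min},1]$-valued functions and uses least squares. If $\mathcal N(u)$ denotes the expected covering number of $\mathcal P$ at radius $u$ in the empirical $L_1$ norm of $Y_1,\dots,Y_n$, that bound has the form
$$C\,S(\mathcal A,n)\,e^{-cnp_{\min}^2\epsilon^2}+C\,\mathcal N(cp_{\min}^4\epsilon^2)\,e^{-cnp_{\min}^8\epsilon^4},\qquad 0<\epsilon\le1. \tag{1}$$
Under the same assumptions, the estimator of this article satisfies
$$P\{\|\widehat\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le C\,S(\mathcal A,n)\,e^{-cnp_{\min}\epsilon^2}+\mathcal N(cp_{\min}^2\epsilon)\,e^{-cnp_{\min}\epsilon}. \tag{2}$$
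The second exponent is linear in $\epsilon$, so the estimation of $p$ has only a second-order effect.

Second-order effects of this kind are known for a single real parameter. Wang and Shah (2024) estimate an average treatment effect at rate $n^{-1/2}$, with an arbitrary outcome regression, when the propensity score is sparse logistic and bounded away from zero and one. For a general nuisance class in the partial linear model, Gu, Yin, Cai and Fan (2026) show that only the square of the stochastic error need appear. They prove a matching lower bound and extend their method to other linear functionals, including treatment effects; see also Gu (2026). Our construction borrows from both Wang and Shah and Gu et al., as indicated in Section 2.1. Higher-order methods under smoothness assumptions go back to Robins et al. (2008). The effect of small selection probabilities on a scalar mean is studied by Khan and Tamer (2010), Ma and Wang (2020) and, under a kernel model for the outcome, Mou et al. (2023).

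We go beyond these results in three ways.

1. We estimate a whole measure, uniformly over any VC class, with exponential tails and no logarithmic loss in the leading term (Theorem 1).
2. We remove the assumption $p_{\min}>0$ and determine the optimal error jointly in $n$, $V$, the size of $\mathcal P$, the confidence level and the distribution of $p(Y)$. The estimator adapts to this distribution (Theorems 2 and 3).
3. We show that, unlike the classical empirical measure, an optimal estimator must depend on $\mathcal A$. In particular, no sharper analysis of the least-squares estimator of CMM can give (2) (Theorem 4).

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. As in CMM, suprema and approximate minimizers are assumed measurable.

## 2. Main results

Let $\mathcal P$ be any class of functions from $\mathbb R^d$ to $(0,1]$. It need not contain $p$, and we put
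$$\beta=\inf_{q\in\mathcal P}E|p(Y)-q(Y)|.$$
Let $n\ge4$ and $m=\lfloor n/4\rfloor$. For $j=1,2$, let $N_j(u)$ be the covering number of $\{\log q:q\in\mathcal P\}$, with centers in this class, in the empirical $L_j$ norm of $Y_1,\dots,Y_m$. Let $\Gamma$ be the smaller of
$$\inf_{\alpha>0}\{m\alpha+\log N_1(\alpha)\}$$
and
$$\inf_{0<\alpha\le\varrho}\Big\{m\alpha+m\varrho^2+\log N_2(\varrho)+\sqrt m\int_\alpha^\varrho\sqrt{\log N_2(u)}\,du\Big\}.$$
We measure the size of $\mathcal P$ by $H=\log Ee^{\Gamma}$. For a finite class, $H\le\log|\mathcal P|$.

### 2.1. A balanced imputation method

Take four disjoint blocks $I_1,\dots,I_4$ of $m$ observations, and let $P_j$ denote averaging over $I_j$. Write $1_A$ for $1\{t(X)\in A\}$, and put $\Delta(a,b)=(a-b)^2/(a+b)$, with $0/0=0$.

*Step 1.* For $q,q'\in\mathcal P$ let
$$\Lambda(q,q')=P_1\Big[\Big(\delta-\frac{q+q'}2\Big)\frac{q'-q}{q+q'}\Big].$$
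Choose $\widehat p\in\mathcal P$ to minimize $\sup_{q'}\Lambda(q,q')$ to within $1/n$. This is estimation by pairwise tests, in the manner of Baraud, Birgé and Sart (2017).

*Step 2.* Choose a level $\kappa\in(0,1]$, which may depend on the first two blocks. Put $r=\widehat p\vee\kappa$ and $q_\kappa=q\vee\kappa$, and define
$$h_q=\frac{\kappa(q_\kappa-r)}{r},\qquad g_q=\frac{\delta h_q}{q_\kappa},\qquad e_q=\Delta(q_\kappa,r).$$

*Step 3.* Choose $(\widehat Z_i)_{i\in I_4}$ to minimize, to within $1/n$,
$$J(z)=\sup_{q\in\mathcal P,\,A\in\mathcal A}\Big\{\Big|\frac1m\sum_{i\in I_4}h_q(Y_i)1\{t(Y_i,z_i)\in A\}-P_3(g_q1_A)\Big|-10P_4e_q\Big\}.$$
Every case in $I_4$ receives an imputed value. From that block, only the $Y_i$ are used in this step.

*Step 4.* Set
$$\widehat\mu_n(A)=\frac1m\sum_{i\in I_4}\Big[\frac{\delta_i}{r(Y_i)}1\{t(X_i)\in A\}+\Big(1-\frac{\delta_i}{r(Y_i)}\Big)1\{t(Y_i,\widehat Z_i)\in A\}\Big]. \tag{3}$$

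Formula (3) has the augmented form of Robins, Rotnitzky and Zhao (1994). The imputations need not predict the missing values. They only have to cancel the bias in the directions $h_q$. Choosing corrections by matching moments with an auxiliary sample is the idea of Wang and Shah (2024). An adversarial criterion with a quadratic offset was used by Gu et al. (2026) to choose weights. Here we choose one set of pseudo-observations for all $A$, and the offset $\Delta$ gives the correct scaling where $p$ is small.

**Theorem 1.** *For every MAR distribution, every $n\ge4$ and every $x\ge0$, with probability at least $1-Ce^{-x}$,*
$$\|\widehat\mu_n-\mu\|_{\mathcal A}\le C\bigg\{\sqrt{\frac{V+x}{n}\,E\frac1{p(Y)\vee\kappa}}+P\{p(Y)<\kappa\}+\frac{H+n\beta+V+x}{n\kappa}\bigg\}.$$
*On the right, $E$ and $P$ refer to $Y$ only, with $\kappa$ held fixed.*

**Corollary 1.** *Suppose that $p$ and all members of $\mathcal P$ are at least $p_{\min}>0$, and take $\kappa=p_{\min}$. There is a universal $c>0$ such that, if $0<\epsilon\le1$, $\beta\le cp_{\min}\epsilon$ and $\log\mathcal N(cp_{\min}^2\epsilon)\le cnp_{\min}\epsilon$, then*
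$$P\{\|\widehat\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le C\min\{2^V,S(\mathcal A,n)\}\,e^{-cnp_{\min}\epsilon^2}. \tag{4}$$
*In particular, if $p\in\mathcal P$, then (2) holds for all $n\ge4$ and $0<\epsilon\le1$.*

When a lower bound $p_{\min}$ is available, the smoothness and density conditions in the kernel theorem of CMM can be dropped, together with the two bandwidth terms in its bound.

**Corollary 2.** *Given $p_{\min}>0$, there are classes $\mathcal P_n$ with the following property. For every MAR distribution with $p\ge p_{\min}$ and every $\epsilon\in(0,1]$, the estimator based on $\mathcal P_n$ satisfies (4) for all large $n$.*

**Remark 1.** If $p\in\mathcal P$ in the setting of Corollary 1, and $V\le np_{\min}$, the error is of order $\sqrt{V/(np_{\min})}$ plus the term in the last column below.

| Class $\mathcal P$ | Cost given by (1) | Cost given by Theorem 1 |
|---|---|---|
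| $M$ functions | $p_{\min}^{-2}(\log M/n)^{1/4}$ | $\log M/(np_{\min})$ |
| Pseudo-dimension $k\le np_{\min}$ | $p_{\min}^{-2}(k\log(en/k)/n)^{1/4}$ | $k\log(en/k)/(np_{\min})$ |
| Uniform $L_2$ entropy $u^{-\gamma}$, $\gamma<2$ | $n^{-1/(4+2\gamma)}$ | $n^{-2/(2+\gamma)}$ |
| Uniform $L_2$ entropy $u^{-\gamma}$, $\gamma>2$ | $n^{-1/(4+2\gamma)}$ | $n^{-1/\gamma}$ |

For the second row, take $\alpha=k/n$ in $\Gamma$ and use the bound of Haussler (1995): a $[0,1]$-valued class of pseudo-dimension $k$ has $L_1$ packing numbers at most $e(k+1)(2e/u)^k$. In the last two rows $p_{\min}$ and $\gamma$ are fixed. For $\gamma<2$, take $\alpha\downarrow0$ and $\varrho=m^{-1/(2+\gamma)}$. For $\gamma>2$, take $\alpha=\varrho^2=m^{-1/\gamma}$. Thus, when $\gamma<2$, the distribution function of $X$ is estimated uniformly at rate $n^{-1/2}$, whatever the law of $X$.

**Remark 2.** The estimator is a signed measure of total mass one. Replacing it by a nearly closest probability measure in $\|\cdot\|_{\mathcal A}$ changes only the constants. We have not optimized the constants, and we make no claim of computational efficiency.

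### 2.2. Selection probabilities that approach zero

For $j=1,2$ define
$$\omega_j(s)=\sup\{Ef(Y):\ 0\le f\le1,\ E[p(Y)f(Y)^j]\le s\}.$$
Thus $\omega_1(K/n)$ is the largest fraction of the population that contributes at most $K$ complete cases on average. Directly from the definition,
$$\omega_1\le\omega_2,\qquad \omega_j(s)\ge s\wedge1,\qquad \omega_j(as)\le a\,\omega_j(s)\quad(a\ge1). \tag{5}$$
Also $\omega_1(s)\le s/\inf p$ and $\omega_2(s)\le\sqrt{sE[1/p(Y)]}$.

Fix $x\ge0$ and a number $K\ge H+n\beta$. For a finite class containing $p$ one may take $K=\log|\mathcal P|$. Put $s_0=(V+x)/m$ and $s_1=s_0+K/m$. For a function $q$ and a probability measure $Q$, let
$$B(u;q,Q)=Q\{q<u\}+\frac{s_1}u+\sqrt{s_0\,Q\Big[\frac1{q\vee u}\Big]}.$$
Let $\widehat\kappa$ minimize $B(2\kappa;\widehat p,P_2)$ over $\kappa\in\{1,\frac12,\frac14,\dots\}$.

**Theorem 2.** *Suppose that $s_1\le1$, and use $\kappa=\widehat\kappa$. With probability at least $1-Ce^{-x}$,*
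$$\|\widehat\mu_n-\mu\|_{\mathcal A}\le C\Big\{\omega_2\Big(\frac{V+x}n\Big)+\omega_1\Big(\frac Kn\Big)\Big\}. \tag{6}$$

If $s_1>1$, then any probability measure satisfies (6), by (5).

As an example, let $P\{p(Y)<u\}\asymp u^a$ near zero, with $a>1$, and let $p$ be one of $M$ candidates. For fixed $x$, the bound (6) is of order
$$\sqrt{V/n}+(\log M/n)^{a/(1+a)}.$$
For fixed $V$, the rate $n^{-1/2}$ therefore survives up to $\log M\asymp n^{(a-1)/(2a)}$. By the next theorem, this threshold is sharp.

### 2.3. Lower bounds

A *problem* specifies the law of $Y$, the map $t$, and the classes $\mathcal A$ and $\mathcal P$. A distribution is *admissible* if it has this law of $Y$ and satisfies MAR with $p\in\mathcal P$. Estimators may use the full specification.

**Theorem 3.** *Let $n\ge4$.*

*(i) Let $G$ be any distribution on $(0,1/4]$, and let $V\ge1$, $M\ge3$ and $x\ge0$. There is a problem with VC dimension at most $V$ and $|\mathcal P|\le M$, and a function $\rho$ with $\rho(Y)\sim G$ and $\rho\le q\le2\rho$ for all $q\in\mathcal P$, such that every estimator $\widetilde\mu$ satisfies*
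$$P\Big\{\|\widetilde\mu-\mu\|_{\mathcal A}\ge c\,\omega_2\Big(\frac{V+x}n\Big)+c\,\omega_1\Big(\frac{\log M}n\Big)\Big\}\ge\frac{e^{-x}}8$$
*under some admissible distribution.*

*(ii) Let $\kappa\le1/4$ and $2\le k\le n\kappa/3$. There is a problem with a single set and a $[\kappa,2\kappa]$-valued class of pseudo-dimension at most $k$ in which every estimator has error at least*
$$c\,\frac{k\log(n\kappa/k)}{n\kappa}$$
*with probability at least $1/4$, under some admissible distribution.*

*(iii) Let $\kappa\le1/4$ and $\gamma>2$. The conclusion of (ii) holds with error $cn^{-1/\gamma}$ for a $[\kappa,2\kappa]$-valued class whose sup-norm entropy is at most $u^{-\gamma}$ for all $u>0$.*

Part (i) matches (6) term by term. Part (ii) shows that the logarithm in the second row of the table is necessary when $p_{\min}\ge\sqrt{k/n}$, and part (iii) matches the last row. These statements concern the worst class of a given size. Particular classes may be easier.

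The estimators of CMM are defined without reference to $\mathcal A$. The next result shows that this property has a price.

**Theorem 4.** *Let $n\ge6$, $\kappa\le1/4$, $M\ge n^{13}$ and $t(X)=Z\in\mathbb R$. There are a law of $Y$ and a class $\mathcal P$ of at most $M$ functions with values in $[\kappa,2\kappa]$ for which the following holds. For every estimator $\widetilde\mu$ that is a signed measure of total variation at most $n$, there are an admissible distribution and a nonrandom set $A$ with*
$$E|\widetilde\mu(A)-\mu(A)|\ge c\min\Big\{1,\sqrt{\frac{\log M}{n\kappa}}\Big\}.$$

This covers all probability measures, and all inverse-weighting estimators whose estimate of $p$ is at least $1/n$. For fixed $\kappa$ and $\log M\asymp\sqrt n$, each of them has error of order at least $n^{-1/4}$ on some single set. In contrast, (3) has error of order $n^{-1/2}$ over any VC class named in advance.

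### 2.4. An application

Consider predicting an always observed label $W\in\{0,1\}$ from covariates that are partly missing in the training sample. Include $W$ among the coordinates of $Y$, so that missingness may depend on it, and let $t$ be the identity. Let $\boldsymbol\Psi$ be a class of classifiers of VC dimension $V$.

The sets $A_\Psi$ on which $\Psi\in\boldsymbol\Psi$ errs form a class $\mathcal A$ of the same VC dimension, and the misclassification probability is $L(\Psi)=\mu(A_\Psi)$. Let $\widehat\Psi_n$ minimize $\widehat\mu_n(A_\Psi)$. Its excess risk is at most $2\|\widehat\mu_n-\mu\|_{\mathcal A}$. Hence, in the setting of Theorem 2, with probability at least $1-Ce^{-x}$,
$$L(\widehat\Psi_n)-\inf_{\Psi\in\boldsymbol\Psi}L(\Psi)\le C\Big\{\omega_2\Big(\frac{V+x}n\Big)+\omega_1\Big(\frac Kn\Big)\Big\}.$$
No model for the label or for the missing covariates is needed.

## 3. Proofs

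We write $Pf$ for the expectation of $f(X,\delta)$, $|a|$ for the Euclidean norm of a vector, and $D(q,q')=P\Delta(q,q')$.

For $a,b\ge0$, the quantity $\Delta(a,b)$ lies between $(\sqrt a-\sqrt b)^2$ and twice this value. Also $\Delta(a,b)=a+b-4ab/(a+b)$. It follows that
$$\Delta(a,b)\le|a-b|,\qquad \Delta(a,b)\le4\Delta(a,a')+4\Delta(a',b), \tag{7}$$
$$b\le3a+\Delta(a,b),\qquad |a-b|\le2\sqrt{a\Delta(a,b)}+\Delta(a,b). \tag{8}$$
For a fixed $[0,1]$-valued $f$, Chernoff's method shows that each of
$$P_jf\le2Pf+x/m,\qquad Pf\le2P_jf+2x/m \tag{9}$$
holds with probability at least $1-e^{-x}$.

In the next two lemmas we adjoin the whole space to $\mathcal A$, which raises its VC dimension by at most one. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs.

**Lemma 1.** *Fix $u_1,\dots,u_m$ in the range of $t$, and put $\Phi(a)=\sup_A|\sum_i\sigma_ia_i1\{u_i\in A\}|$ for $a\in\mathbb R^m$. Then*
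$$Ee^{\Phi(a)}\le\exp(C\sqrt V|a|+|a|^2/2).$$

*Proof.* Under any probability measure, the indicators of $\mathcal A$ have $L_2$ covering numbers at most $(C/u)^{CV}$ for $u\le1$. Apply this to the measure with masses $a_i^2/|a|^2$. Dudley's entropy bound then gives $E\Phi(a)\le C\sqrt V|a|$; see van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8. Changing $\sigma_i$ changes $\Phi(a)$ by at most $2|a_i|$, so the bounded differences inequality completes the proof. □

**Lemma 2.** *Let $f_q=F(X,\delta,\log q(Y))$ for $q\in\mathcal P$, where $|F|\le1$ and $F$ is $3$-Lipschitz in its last argument on $(-\infty,0]$. Put $\eta=1/14$. For each block $j$, with probability at least $1-e^{-x}$,*
$$|(P_j-P)(f_q1_A)|\le\eta Pf_q^2+C\,\frac{V+H+x}m\qquad\text{for all }q\text{ and }A.$$

*Proof.* We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Let
$$R=m\sup_{q,A}\{|(P_j-P)(f_q1_A)|-\eta Pf_q^2\}.$$
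With $\phi=\pm f_q1_A+\frac\eta2f_q^2$, we have
$$\pm(P_j-P)(f_q1_A)-\eta Pf_q^2=(P_j-P)\phi-\tfrac\eta2(P_j+P)f_q^2.$$
Introduce an independent copy of the block, use Jensen's inequality, exchange paired observations at random, and apply the Cauchy–Schwarz inequality. For $\lambda>0$ this gives
$$Ee^{\lambda R}\le E\exp\Big(2\lambda\sup_{q,A,\pm}\sum_i\big[\sigma_i\phi_i-\tfrac\eta2f_{q,i}^2\big]\Big)\le Ee^{2\lambda(\Xi+\Xi')}. \tag{10}$$
Here $\Xi$ and $\Xi'$ have the form $\sup_q\{\Phi(a_q)-\frac\eta4|a_q|^2\}$, with $a_{q,i}=f_{q,i}$ and $a_{q,i}=\frac\eta2f_{q,i}^2$ respectively. In both cases $a_{q,i}$ is bounded by one and is $3$-Lipschitz in $\log q(Y_i)$.

We claim that, conditionally on the data, any such supremum satisfies
$$E_\sigma e^{c\,\Xi}\le e^{C(V+\Gamma)}. \tag{11}$$
By Lemma 1, for every $a$ and every $0<\lambda\le\eta/8$,
$$E_\sigma\exp\big(\lambda[\Phi(a)-\tfrac\eta8|a|^2]\big)\le e^{CV}. \tag{12}$$
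Replacing $q$ by its nearest center in an $L_1$ cover of radius $\alpha$ changes $\Phi(a_q)$ and $|a_q|^2$ by at most $Cm\alpha$. Summing (12) over the centers proves (11) with the first expression defining $\Gamma$.

For the second expression, put $\varrho_l=2^{-l}\varrho$. Let $L$ be the largest $l\ge0$ with $\varrho_l\ge2\alpha$, or zero if there is none. Then $\varrho_L<4\alpha$. Let $\pi_lq$ be the nearest center to $q$ in a minimal $L_2$ cover of radius $\varrho_l$. Since $\Phi$ is subadditive and $|a_q|^2\ge\frac12|a_{\pi_0q}|^2-Cm\varrho^2$,
$$\Xi\le\max_q\{\Phi(a_{\pi_0q})-\tfrac\eta8|a_{\pi_0q}|^2\}+\sum_{l=1}^L\max_q\Phi(a_{\pi_lq}-a_{\pi_{l-1}q})+Cm(\alpha+\varrho^2).$$
The first maximum is handled by summing (12) over $N_2(\varrho)$ centers. The $l$th maximum in the sum involves at most $N_2(\varrho_l)^2$ vectors, each of norm at most $C\sqrt m\varrho_l$. By Lemma 1 and a union bound, it is at most
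$$C\sqrt m\,\varrho_l\big(\sqrt V+\sqrt{\log N_2(\varrho_l)}+\zeta_l\big),$$
where $\zeta_l\ge0$ and $P_\sigma\{\zeta_l>z\}\le e^{-z^2}$. The nonrandom parts sum to at most
$$C\Big(V+m\varrho^2+\sqrt m\int_\alpha^\varrho\sqrt{\log N_2(u)}\,du\Big).$$
Since $\sum_{l\ge1}\varrho_l\le\varrho$, convexity gives $E_\sigma\exp(C\sqrt m\sum_l\varrho_l\zeta_l)\le2e^{C'm\varrho^2}$. The Cauchy–Schwarz inequality now yields (11).

By (11) and the conditional Cauchy–Schwarz and Jensen inequalities, $E_\sigma e^{2\lambda(\Xi+\Xi')}\le e^{V+\Gamma}$ for a sufficiently small universal $\lambda$. Thus (10) is at most $e^{V+H}$, and Markov's inequality proves the lemma. □

### Proof of Theorem 1

Put $s_0=(V+x)/m$ and $s=\beta+s_0+H/m$. Fix $q^*\in\mathcal P$ with $P|p-q^*|\le s$. We intersect a bounded number of events, each of conditional probability at least $1-e^{-x}$.

*The estimate of $p$.* Write $\Lambda(q^*,q)=P_1f_q$, where
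$$f_q=\delta\tanh\Big(\frac{\log q-\log q^*}2\Big)-\frac{q-q^*}2.$$
Lemma 2 applies to this family. Conditioning on $Y$, and using $E[(\delta-a)^2\mid Y]\le p+a$ for $a\in[0,1]$, we find
$$Pf_q\le s-\tfrac12D(q,q^*),\qquad Pf_q^2\le s+\tfrac32D(q,q^*).$$
Hence $\Lambda(q^*,q)\le Cs-\frac14D(q,q^*)$ for all $q$. By the antisymmetry of $\Lambda$ and the definition of $\widehat p$,
$$\tfrac14D(\widehat p,q^*)-Cs\le\Lambda(\widehat p,q^*)\le\sup_q\Lambda(q^*,q)+1/n\le Cs.$$
Together with (7), this gives
$$D(p,\widehat p)\le Cs. \tag{13}$$

Now condition on the first two blocks, and put $s'=s+\kappa P\{p<\kappa\}$. Truncation at $\kappa$ decreases distances between functions and between their square roots. Comparing $p$ with $p\vee\kappa$ and using (7), we obtain
$$D(p,r)\le Cs',\qquad P|p-q^*_\kappa|\le s',\qquad Pe_{q^*}\le Cs'. \tag{14}$$

*The true values nearly balance.* Let $\psi=(q_\kappa-r)/(q_\kappa+r)$. Since $q_\kappa,r\in[\kappa,1]$,
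$$h_q^2\le2e_q,\qquad |h_q|/q_\kappa\le2|\psi|,\qquad r\psi^2\le e_q,\qquad|\psi|\,|q_\kappa-r|=e_q.$$
By (8),
$$Pg_q^2\le4P(p\psi^2)\le12Pe_q+4D(p,r).$$
The MAR assumption and (8) also give, for every $A$,
$$\begin{aligned}|P(h_q1_A)-P(g_q1_A)|&=\Big|P\Big[\frac{h_q}{q_\kappa}(q_\kappa-p)1_A\Big]\Big|\\&\le2P\big[|\psi|(|q_\kappa-r|+|r-p|)\big]\\&\le4Pe_q+4D(p,r).\end{aligned}$$
Each of $h_q$, $g_q$ and $e_q$ is bounded by one in absolute value and is $3$-Lipschitz in $\log q$. Apply Lemma 2 to the three families, noting that $e_q^2\le e_q$. For all $q$ and $A$,
$$|P_4(h_q1_A)-P_3(g_q1_A)|\le5Pe_q+Cs',\qquad|P_4e_q-Pe_q|\le\tfrac12Pe_q+Cs.$$
The true, partly unobserved, vector $Z=(Z_i)_{i\in I_4}$ therefore satisfies $J(Z)\le Cs'$. Consequently $J(\widehat Z)\le Cs'$ as well.

Put $\xi_i(A)=1\{t(X_i)\in A\}-1\{t(Y_i,\widehat Z_i)\in A\}$. Evaluating both criteria at $q^*$ and using (14) yields
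$$\sup_A\Big|\frac1m\sum_{i\in I_4}h_{q^*}(Y_i)\xi_i(A)\Big|\le J(Z)+J(\widehat Z)+20P_4e_{q^*}\le Cs'. \tag{15}$$

*The error of the estimator.* From (3),
$$\widehat\mu_n(A)-\mu(A)=(P_4-P)1_A+\frac1m\sum_{i\in I_4}\Big[\frac{h_{q^*}}\kappa+\frac{p-q^*_\kappa}r+\frac{\delta_i-p}r\Big](Y_i)\,\xi_i(A). \tag{16}$$
The term $(P_4-P)1_A$ is uniformly at most $C\sqrt{s_0}$ in absolute value, by symmetrization and Lemma 1. The first two terms in brackets contribute at most $Cs'/\kappa$, by (15), (14) and (9).

For the third, condition also on $I_3$ and on $(X_i)_{i\in I_4}$. The imputations are now fixed, and by MAR the $\delta_i$ are independent Bernoulli variables with means $p(Y_i)$. For fixed points $u_i$ let
$$T=\sup_A\Big|\sum_{i\in I_4}\frac{\delta_i-p(Y_i)}{r(Y_i)}1\{u_i\in A\}\Big|,\qquad v=P_4(p/r^2).$$
For $0<\lambda\le\kappa$, symmetrization and Lemma 1 give
$$Ee^{\lambda T}\le E\exp\Big(CV+C\lambda^2\sum_{i\in I_4}\frac{\delta_i}{r(Y_i)^2}\Big)\le\exp(CV+C'\lambda^2mv).$$
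The last step uses $\lambda/r\le1$. Taking $\lambda=\min\{\kappa,\sqrt{s_0/v}\}$ shows that, with probability at least $1-e^{-x}$,
$$T/m\le C(\sqrt{s_0v}+s_0/\kappa).$$
We use this with $u_i=t(X_i)$ and with $u_i=t(Y_i,\widehat Z_i)$.

It remains to bound $v$. Where $p\le4r$, we have $p/r^2\le16/(p\vee\kappa)$. Elsewhere (8) gives $p\le4\Delta(p,r)$. Applying (9) to $\kappa^2p/r^2$ and using (14), we get
$$v\le32P\Big[\frac1{p\vee\kappa}\Big]+\frac{Cs'}{\kappa^2}.$$
Since $s_0\le s'$ and $p\vee\kappa\le1$, the absolute value of (16) is at most
$$C\sqrt{s_0P[1/(p\vee\kappa)]}+Cs'/\kappa$$
for all $A$. As $m\ge n/7$, the theorem follows. □

### Proofs of Corollaries 1 and 2

Write $\kappa=p_{\min}$. An $L_1$ cover of $\mathcal P$ of radius $u$ on $n$ points yields a cover of $\{\log q:q\in\mathcal P\}$ on $m$ of them, with centers in the class and radius at most $14u/\kappa$. Hence, under the hypotheses of Corollary 1,
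$$H\le14cm\kappa\epsilon+\log\mathcal N(c\kappa^2\epsilon)\le5cn\kappa\epsilon.$$
Take $x=cn\kappa\epsilon^2-V\log2$. If $x<0$, the bound with $2^V$ is trivial. Otherwise $V+x\le2cn\kappa\epsilon^2$, and the bound of Theorem 1 is at most $C(\sqrt c+c)\epsilon$. This is at most $\epsilon$ for small $c$, which proves (4) with $2^V$.

If $V\le n$, then $2^V\le2S(\mathcal A,n)$. If $V>n$, then $S(\mathcal A,n)=2^n$ and (4) is trivial. Finally, when the condition on $\mathcal N$ fails, the last term of (2) exceeds one.

For Corollary 2, enumerate the rational-valued step functions supported on finitely many dyadic cubes, and truncate them to $[p_{\min},1]$. Let $\mathcal P_n$ consist of the first $n$ of them. These step functions are dense in $L_1$ of every Borel probability measure on $\mathbb R^d$, so $\beta\to0$. Since $\mathcal N\le n$, Corollary 1 applies for all large $n$. □

### Proof of Theorem 2

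For $a,b\ge0$ and $u>0$,
$$1\{a<u\}\le1\{b<2u\}+\frac{3\Delta(a,b)}u,\qquad\frac1{a\vee u}\le\frac4{b\vee2u}+\frac{\Delta(a,b)}{u^2}.$$
For the first inequality, note that $a<u$ and $b\ge2u$ imply $\Delta(a,b)\ge u/3$. For the second, $b>4(a\vee u)$ implies $\Delta(a,b)\ge u$, by (8). On the event (13) we have $D(p,\widehat p)\le Cs_1$, so for all $u>0$,
$$B(u;p,P)\le CB(2u;\widehat p,P),\qquad B(u;\widehat p,P)\le CB(2u;p,P). \tag{17}$$

Condition on $I_1$. For $u=2^{1-j}$ with $j\ge0$, apply (9) on $I_2$ to $1\{\widehat p<u\}$ and to $u/(\widehat p\vee u)$, with $x+j$ in place of $x$. The additive errors are at most $2(x+j)/m\le4s_0/u$. Thus, with probability at least $1-Ce^{-x}$, the quantities $B(u;\widehat p,P_2)$ and $B(u;\widehat p,P)$ agree up to a universal factor for all these $u$.

Rounding $u$ down to a power of two at most doubles $B$. By (17) and the definition of $\widehat\kappa$, it follows that
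$$B(\widehat\kappa;p,P)\le C\inf_{0<u\le1}B(u;p,P).$$
Theorem 1 bounds the error by $CB(\widehat\kappa;p,P)$, so it remains to bound the infimum.

By continuity, there is $u_2\in(0,1]$ with $u_2^2P[1/(p\vee u_2)]=s_0$. The function $f=u_2/(p\vee u_2)$ satisfies $P(pf^2)\le s_0$. Therefore
$$P\{p<u_2\}\le Pf=\sqrt{s_0P[1/(p\vee u_2)]}\le\omega_2(s_0).$$

Let $u_1$ be the largest $u\le1$ with $uP\{p<u\}\le s_1$; it exists by left continuity. Taking $f=1\{p<u_1\}$ gives $P\{p<u_1\}\le\omega_1(s_1)$. Moreover $u_1P\{p\le u_1\}\ge s_1$, by maximality if $u_1<1$ and because $s_1\le1$ otherwise. Some multiple $f\le1$ of $1\{p\le u_1\}$ therefore has $Pf=s_1/u_1$ and $P(pf)\le s_1$. Hence $s_1/u_1\le\omega_1(s_1)$.

Combining these bounds,
$$B(u_1\vee u_2;p,P)\le2\omega_2(s_0)+2\omega_1(s_1),$$
and (5) completes the proof. □

### Proof of Theorem 3

We use the testing inequalities in Chapter 2 of Tsybakov (2009). Let $U\sim G$ and $\rho=U$. For a prime $\ell$ and $k\ge1$, let $W=(W_0,W')$ be uniform on $\mathbb F_\ell\times\mathbb F_\ell^k$ and independent of $U$. Put $Y=(U,W)$, which can be encoded as a real number.

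For $v\in\mathbb F_\ell^k$ let $b_v=1\{W_0=\langle v,W'\rangle\}$. These variables have mean $\theta=1/\ell$. They are pairwise independent, because the corresponding linear forms are pairwise linearly independent.

**Lemma 3.** *Let $a=a(U)\in[0,1]$ and $h=h(U)\in[0,1/2]$ satisfy*
$$6n\theta\,E[\rho(a^2+h^2)]\le k\log\ell.$$
*Let $\mathcal P$ consist of $\rho(1+a\theta)$ and the $\ell^k$ functions $\rho(1+ab_v)$, and let $t(X)=Z\in\{-1,1\}$. Then $\mathcal P$ has pseudo-dimension at most $k+1$. Every estimator of $\mu(\{1\})$ has error at least $\theta E[ah]/12$ with probability at least $1/4$, under some admissible distribution.*

*Proof.* A set shattered by the $b_v$ is linearly independent, since a hyperplane containing some vectors contains their span. It also lies in one hyperplane, so it has at most $k$ points. Adding one function raises the pseudo-dimension by at most one.

Let $Q_v$ be the law of one observation when $p=\rho(1+ab_v)$ and $E[Z\mid Y]=hb_v$. Then
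$$Q_v\{\delta=1,Z=z\mid Y\}=\tfrac\rho2\big[1+\{a+zh(1+a)\}b_v\big].$$
Define $Q$ by replacing $b_v$ with $\theta$ in this formula. It is admissible, with $p=\rho(1+a\theta)$ and $E[Z\mid Y]=\theta h(1+a)/(1+a\theta)$. The value of $\mu(\{1\})$ is the same under all $Q_v$, and its value under $Q$ is larger by
$$\frac{\theta(1-\theta)}2E\Big[\frac{ah}{1+a\theta}\Big]\ge\frac{\theta E[ah]}6.$$

We have $dQ_v/dQ=1+(b_v-\theta)w$, where $w$ is a function of $(U,\delta,\delta Z)$. Under $Q$, this triple is independent of $W$. Summing over the three possible values of $(\delta,\delta Z)$ gives
$$E_Qw^2\le E\big[\tfrac43\rho(a^2+4h^2)+2\rho^2a^2\big]\le6E[\rho(a^2+h^2)].$$
By pairwise independence,
$$\chi^2\Big(\ell^{-k}\sum_vQ_v^{\otimes n},\,Q^{\otimes n}\Big)=\ell^{-k}\big\{(1+\theta(1-\theta)E_Qw^2)^n-1\big\}\le1.$$
The total variation distance is thus at most $1/2$, and Le Cam's two-point argument gives the claim. □

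*Part (i).* Since $p\ge\rho$, it suffices to prove the bound with $\omega_j$ computed from $\rho$. By Jensen's inequality, the functions $f$ in that definition may be taken to depend on $U$ alone. By (5), it is enough to treat $\omega_1(\log M/n)$, $\omega_2(V/n)$ and $\omega_2(x/n)$ separately, and then use the problem belonging to the largest.

For the first, choose $f$ with $E[\rho f]\le\log M/n$ and $Ef\ge\frac12\omega_1(\log M/n)$. Apply Lemma 3 with $\ell=2$, $k=\lfloor\log_2(M-1)\rfloor$ and $a=h=\sqrt{f/12}$. Its condition holds because $M\le4^k$. The resulting lower bound is $Ef/288$.

For the second, let $\mathcal P=\{\rho\}$, and choose $f$ with $E[\rho f^2]\le V/n$ and $Ef\ge\frac12\omega_2(V/n)$. Let $t(X)=Z=(Z',Z'')$, where $Z'$ is uniform on $\{1,\dots,V\}$ and independent of $Y$, and $Z''\in\{-1,1\}$. For $\sigma\in\{-1,1\}^V$, let
$$E[Z''\mid Y,Z']=\sigma_{Z'}f/4.$$
Take for $\mathcal A$ the $2^V$ sets $\{(j,\sigma_j):j\le V\}$. If $\sigma$ and $\sigma'$ differ in $l$ coordinates, then $\|\mu_\sigma-\mu_{\sigma'}\|_{\mathcal A}\ge lEf/(4V)$. When $l=1$, the Kullback–Leibler divergence between the sample laws is at most
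$$\frac{4n}{15V}E[\rho f^2]\le\frac4{15},$$
so their total variation distance is at most $1/2$.

By Assouad's lemma, any estimate of $\sigma$ has expected Hamming error at least $V/4$ for some $\sigma$. That error is then at least $V/8$ with probability at least $1/7$. Apply this to the index of the $\mu_\sigma$ nearest to $\widetilde\mu$. With the same probability, $\|\widetilde\mu-\mu\|_{\mathcal A}\ge Ef/64$.

For the third, use this construction with $V=1$ and $E[\rho f^2]\le x/n$. The two targets differ by $Ef/4$, and the divergence is at most $x$. The Bretagnolle–Huber inequality gives error at least $Ef/8$ with probability at least $e^{-x}/4$.

*Part (ii).* Let $\rho\equiv\kappa$ and $N=n\kappa/k\ge3$. By Bertrand's postulate there is a prime $\ell$ between $12N/\log N$ and $24N/\log N$. Since $\ell\ge\sqrt N$, we have $\ell\log\ell\ge6N$. Lemma 3 applies with $k-1$ in place of $k$ and $a=h=1/2$. It gives the lower bound $1/(48\ell)\ge c(\log N)/N$.

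*Part (iii).* Apply Lemma 3 with $\rho\equiv\kappa$, $\ell=2$, $k=n$, $a=n^{-1/\gamma}/2$ and $h=1/2$. The class has sup-norm diameter below $n^{-1/\gamma}$ and log-cardinality at most $n$. Its entropy is therefore at most $u^{-\gamma}$ for every $u$. □

### Proof of Theorem 4

Let $k=\lfloor\log_2M\rfloor$, so that $2^k\ge n^{12}$. Take $Y=W$ as above with $\ell=2$. The signs $\chi_v=2b_v-1$ are centered and orthonormal. Put
$$\tau=\tfrac13\min\{1,\sqrt{k/(n\kappa)}\},\qquad \bar p=\tfrac32\kappa,\qquad p_v=\bar p(1+\tau\chi_v),$$
and let $\mathcal P=\{p_v:v\in\mathbb F_2^k\}$.

Draw $v$ uniformly. Independently, draw one uniform $[0,1]$ variable $\varphi(y)$ for each value $y$ of $Y$. Given $(v,\varphi)$, let $p=p_v$ and $Z=\varphi(Y)$, and put $A_\pm=\{\varphi(y):\chi_v(y)=\pm1\}$. For a signed measure $\nu$ let
$$F(\nu)=(1-\tau)\nu(A_+)-(1+\tau)\nu(A_-).$$
Almost surely $\varphi$ is injective, and then $F(\mu)=-\tau$.

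The unobserved values of $\varphi$ are independent of the data, so almost surely none is an atom of $\widetilde\mu$. Divide the mass at each observed value equally among the complete cases having that value. This gives
$$F(\widetilde\mu)=\sum_{i=1}^n\delta_iw_i\{\chi_v(Y_i)-\tau\},\qquad |w_i|\le n,$$
where the $w_i$ are functions of $(Y_j,\delta_j)_{j\le n}$ and $\varphi$, and do not involve $v$.

Let $E_0$ denote expectation when the $\delta_j$ are instead independent Bernoulli$(\bar p)$ variables, independent of everything else. Let $L_v^{(i)}$ be the likelihood ratio of $(Y_j,\delta_j)_{j\ne i}$ under $p_v$ with respect to this law. Then
$$E_0\big(L_v^{(i)}\big)^2=\Big(1+\frac{\tau^2\bar p}{1-\bar p}\Big)^{n-1}\le e^{3n\kappa\tau^2}\le2^{k/2}.$$
On $\{\delta_i=1\}$, the $i$th likelihood factor is $1+\tau\chi_v(Y_i)$. Also $(\chi_v-\tau)(1+\tau\chi_v)=(1-\tau^2)\chi_v$. Averaging over $v$, $\varphi$ and the data therefore gives
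$$EF(\widetilde\mu)=(1-\tau^2)\sum_{i=1}^nE_0\Big[\delta_iw_i\,2^{-k}\sum_v\chi_v(Y_i)L_v^{(i)}\Big].$$
By orthonormality and the independence of $Y_i$ from the $L_v^{(i)}$, the average over $v$ in this display has second moment at most $2^{-k/2}$. Hence
$$|EF(\widetilde\mu)|\le n^22^{-k/4}\le1/n\le\tau/2.$$
It follows that $E|F(\widetilde\mu)-F(\mu)|\ge\tau/2$ for some fixed $(v,\varphi)$. For that distribution, one of the nonrandom sets $A_+$ and $A_-$ has expected error at least $\tau/4$. □
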